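# Optimum Overflow Thresholds with Side Information and Separate Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nomura and Yagi determined the first- and second-order optimum overflow thresholds of a general source under an error constraint $\varepsilon$ and an overflow constraint $\delta$. Both thresholds depend only on $\varepsilon+\delta$. We extend their theorem to any fixed number of separate encoders, with side information at the decoder, and sharpen it. For general sources on countable alphabets we give a formula valid on every diverging scale. We also give a non-asymptotic refinement, whose remainder is controlled by the concentration of the information spectrum.

We then treat finite memoryless sources with positive varentropies, under a connectivity condition that holds for one encoder and for strictly positive distributions. For deterministic codes, the minimum error probability equals, up to $o(1)$, the value of a Gaussian problem with arbitrarily many auxiliary source samples. With common randomness, a finite-dimensional Gaussian problem gives it up to $O(n^{-1/2})$, that is, through the third order. Deterministic codes are characterized to the same accuracy when the encoded sources are independent or at most one encoder may overflow. For one encoder the threshold is given by a bivariate normal quantile, and the $\varepsilon+\delta$ rule generally fails.

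## I. Introduction

A variable-length code overflows when its codeword is longer than a prescribed threshold. Merhav [1] and Uchida and Han [2] studied exponentially small overflow probabilities. Kontoyiannis and Verdú [3] treated a constant overflow probability $\delta$ and, for memoryless sources, expanded the optimum threshold through the $\log n$ term. These works concern error-free codes.

When an error probability $\varepsilon$ is also tolerated, Saito and Matsushima [4] expressed the first-order threshold through the smooth max entropy. Nomura and Yagi [5] obtained first- and second-order information-spectrum formulas for general sources. Saito, Yagi and Matsushima [6] gave one-shot bounds that are tight within a few bits and also cover lossy coding. In all these formulas only $\varepsilon+\delta$ matters. The encoder knows which sequences will be decoded incorrectly, so it can exchange errors for overflows one for one.

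This paper considers the Slepian–Wolf model [7], with $k$ separate encoders and side information at the decoder. The model of [5] is the case of one encoder and no side information. In the larger model, an encoder must decide whether to overflow without knowing whether decoding would otherwise fail. We prove the following.

1. For general sources, we determine the region of optimum thresholds on every diverging scale (Theorem 4.1). This contains the threshold formulas of [5]. Theorem 4.2 is a finite-length refinement that also captures the logarithmic term when the information spectrum is spread out.
2. For finite memoryless sources satisfying conditions (A1) and (A2) of Section V, we reduce the problem to a Gaussian one (Theorem 5.1). The reduction is exact to second order for deterministic codes. It is exact to third order with common randomness, for independent sources, or when at most one encoder may overflow.
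3. For one encoder and a finite memoryless source with positive varentropy, we compute the threshold up to $O(1)$. We also decide exactly when the $\varepsilon+\delta$ rule survives at second order (Theorem 6.1).

The closest work on this model concerns fixed-length codes, which correspond to $\delta=0$. The first-order region for general sources is due to Miyake and Kanaya (see [8, Ch. 7]). The second-order region is due to Tan and Kosut [9] and Nomura and Han [10], and the third-order region to Chen, Effros and Kostina [11]. Variable-length codes have been analyzed under the mean length [12], [13] and through error and excess-rate exponents [14]. We know of no earlier characterization for constant positive overflow probabilities.

Our finite-length bounds adapt random binning and the counting converse of [8], with the refinements of [11] and [15, Lemma 47]. The main new step is the memoryless converse, which must handle arbitrary overflow sets. It rests on Lemma 5.1: given a joint type near the source distribution, the probability of a product set is almost determined by the marginal types. Related phenomena appear in zero-rate hypothesis testing [16] and in the invariance principle for the multi-slice [17]. The proof uses the tensor decomposition familiar from [18], [19].

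Section II fixes the model, and Section III proves the finite-length bounds. The general formulas are in Section IV and the Gaussian approximation is in Section V. Section VI evaluates two cases, and Section VII lists what remains open.

## II. Separate Variable-Length Coding Allowing Errors

### A. Problem Setting

Fix $k\ge1$. For each $n$, let $(X_1^n,\dots,X_k^n,Y^n)$ have an arbitrary distribution on $\mathcal X_1^n\times\dots\times\mathcal X_k^n\times\mathcal Y^n$, where all alphabets are countable. Write $X^n=(X_1^n,\dots,X_k^n)$.

Encoder $j$ maps $X_j^n$ to a nonempty string $\varphi_j(X_j^n)$ over $\{1,\dots,K\}$, where $K\ge2$. The decoder estimates $X^n$ from the $k$ strings and $Y^n$. Logarithms are to the base $K$. The error probability is denoted by $\varepsilon_n$, and the overflow probabilities are
$$\delta_{n,j}(\eta_j):=\Pr\{l(\varphi_j(X_j^n))>\eta_j\},$$
where $l$ denotes length.

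**Definition 2.1.** For $\delta\in[0,1]^k$ and $\eta\in[1,\infty)^k$, let $e_n(\delta,\eta)$ be the infimum of $\varepsilon_n$ over all codes with $\delta_{n,j}(\eta_j)\le\delta_j$ for every $j$.

With *common randomness*, a finite-valued random variable selects the code. It is independent of the source and known to all terminals, and all probabilities are averaged over it. The resulting infimum $\breve e_n(\delta,\eta)$ is the lower convex envelope of $e_n$ in $\delta$.

Now fix centering vectors $\mu_n\in\mathbb R^k$ and a positive scale $b_n\to\infty$.

**Definition 2.2.** A vector $L\in\mathbb R^k$ is $(\varepsilon,\delta)$-achievable if some sequence of deterministic codes satisfies
$$\limsup_{n\to\infty}\varepsilon_n\le\varepsilon,\qquad \limsup_{n\to\infty}\delta_{n,j}(\mu_{n,j}+b_nL_j)\le\delta_j\quad(1\le j\le k).$$
It is *optimistically* achievable if these conditions hold along one common subsequence. The closures of the two sets of vectors are $\mathcal L(\varepsilon,\delta)$ and $\mathcal L^*(\varepsilon,\delta)$.

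The first-order problem is $(\mu_n,b_n)=(0,n)$, and the second-order problem is $(\mu_n,b_n)=(nR,\sqrt n)$.

Throughout, $S$ ranges over the nonempty subsets of $\{1,\dots,k\}$. For $v\in\mathbb R^k$ put $v(S):=\sum_{j\in S}v_j$. Set
$$W_S^n:=(X_{S^c}^n,Y^n),\qquad I_S:=-\log P_{X_S^n|W_S^n}(X_S^n|W_S^n).$$
The all-ones vector is $\mathbf 1$, and $Q$ is the standard normal tail function. When $k=1$ we drop the index $S$.

### B. Previous Results

For $k=1$, define
$$\overline H_\gamma:=\inf\Big\{L:\limsup_{n\to\infty}\Pr\{I>\mu_n+b_nL\}\le\gamma\Big\}.$$

**Theorem 2.1 (Nomura and Yagi [5]).** Let $k=1$, let $Y^n$ be constant, and let $\varepsilon+\delta<1$. In the first- and second-order problems,
$$\inf\mathcal L(\varepsilon,\delta)=\overline H_{\varepsilon+\delta}.$$
The same holds for $\mathcal L^*$, with $\liminf$ in the definition of $\overline H$.

This theorem is not used below. It will follow from Theorem 4.3.

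## III. Finite Blocklength Bounds

Given sets $A_j\subseteq\mathcal X_j^n$, put $N:=\{j:X_j^n\in A_j\}$. This random set represents the encoders that do not overflow. For a real array $\theta=(\theta_S)_S$, define
$$\Psi_n(\delta,\theta):=\inf_{\substack{A_1,\dots,A_k:\\ \Pr\{X_j^n\notin A_j\}\le\delta_j\ \forall j}}\Pr\{I_S>\theta_S\text{ for some }S\subseteq N\}.\tag{3.1}$$

Let $r_S$ be the number of sequences $x_S$ with $P(x_S|W_S^n)\ge P(X_S^n|W_S^n)$. Let $\pi_S$ be the largest value of $P(\cdot|W_S^n)$ that is less than $K^{-\theta_S}$, or $0$ if there is none.

**Theorem 3.1 (Upper bound).** For all $\delta,\eta,\theta$,
$$e_n(\delta,\eta)\le\Psi_n(\delta,\theta)+K^{2k}\sum_SK^{-\eta(S)}\,\mathbb E\big[r_S1\{I_S\le\theta_S\}\big].$$

*Proof.* Fix sets $A_j$ that are feasible in (3.1).

[Encoders] Each sequence in $A_j$ receives the symbol $1$ followed by $\lfloor\eta_j\rfloor-1$ uniformly random symbols. These choices are independent across sequences and encoders. The sequences outside $A_j$ receive distinct words beginning with $2$. Encoder $j$ can then overflow only outside $A_j$.

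[Decoder] Among the sequences consistent with all $k$ codewords, output one that is most probable given $Y^n$.

Suppose the output is $x'\ne X^n$, and let $S=\{j:x_j'\ne X_j^n\}$. A word beginning with $2$ identifies its sequence, so $S\subseteq N$. Moreover, $x_S'$ is one of the sequences counted by $r_S$. Each candidate that differs from $X^n$ exactly on $S$ receives the same codewords with probability at most
$$\prod_{j\in S}K^{1-\lfloor\eta_j\rfloor}\le K^{2k-\eta(S)}.$$
Outside the event in (3.1), we have $I_S\le\theta_S$ for all $S\subseteq N$. The union bound therefore gives the claimed estimate on average over the random words. Some choice of words does at least as well. ∎

The words beginning with $2$ can be chosen prefix-free, so the bound also holds for prefix codes.

**Theorem 3.2 (Lower bound).** For all $\delta,\eta,\theta$,
$$e_n(\delta,\eta)\ge\Psi_n(\delta,\theta)-K^k\sum_SK^{\eta(S)}\,\mathbb E[\pi_S].$$

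*Proof.* Take a feasible code and let $A_j=\{x_j:l(\varphi_j(x_j))\le\eta_j\}$. Fix $S$ and condition on $W_S^n$. This fixes $Y^n$ and the codewords outside $S$.

When $S\subseteq N$, the remaining codewords take at most $\prod_{j\in S}K^{\eta_j+1}$ values. Each value produces one decoder output. Hence
$$\Pr\{\text{correct decoding},\ S\subseteq N,\ I_S>\theta_S\}\le K^{\eta(S)+k}\,\mathbb E[\pi_S].$$
Summing over $S$ and adding $\varepsilon_n$ bounds the probability in (3.1). ∎

To simplify the remainders, define
$$q_S(w):=\sup_s\Pr\{s<I_S\le s+1\mid W_S^n=w\},\qquad\kappa_{n,S}:=\sqrt{\mathbb E[q_S(W_S^n)^2]}\in(0,1].$$

**Corollary 3.1.** For all $\delta,\eta,\theta$,
$$-K^k\sum_SK^{\eta(S)-\theta_S}\le e_n(\delta,\eta)-\Psi_n(\delta,\theta)\le4K^{2k}\sum_S\kappa_{n,S}^2K^{\theta_S-\eta(S)}.$$

*Proof.* Suppose a random variable $\xi$ puts mass at most $q$ on every interval $(s,s+1]$. Summing over unit intervals gives
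$$\mathbb E[K^{\xi}1\{\xi\le s\}]\le2qK^s,\qquad\mathbb E[K^{-\xi}1\{\xi>s\}]\le2qK^{-s}.\tag{3.2}$$
The number of $x_S$ with $-\log P(x_S|w)\le s$ equals $\mathbb E[K^{I_S}1\{I_S\le s\}\mid W_S^n=w]$. Thus $r_S\le2q_S(W_S^n)K^{I_S}$. A second conditional use of (3.2), together with the definition of $\pi_S$, gives
$$\mathbb E[r_S1\{I_S\le\theta_S\}]\le4\kappa_{n,S}^2K^{\theta_S},\qquad\pi_S\le K^{-\theta_S}.\tag{3.3}$$
Insert these in Theorems 3.1 and 3.2. ∎

## IV. Optimum Thresholds for General Sources

### A. General Formulas

Write $\theta_n(L):=(\mu_n(S)+b_nL(S))_S$.

**Theorem 4.1 (Optimum thresholds on any scale).** If $\varepsilon+\delta_j<1$ for every $j$, then
$$\mathcal L(\varepsilon,\delta)=\operatorname{cl}\Big\{L:\lim_{\nu\downarrow0}\limsup_{n\to\infty}\Psi_n(\delta+\nu\mathbf 1,\theta_n(L))\le\varepsilon\Big\}.\tag{4.1}$$
The same formula with $\liminf$ gives $\mathcal L^*(\varepsilon,\delta)$.

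*Proof.* Fix $\gamma>0$.

(Direct Part) Let $L$ satisfy the condition in (4.1). A diagonal argument gives $\nu_n\to0$ with
$$\limsup_{n\to\infty}\Psi_n(\delta+\nu_n\mathbf 1,\theta_n(L))\le\varepsilon.$$
If $\mu_{n,j}+b_nL_j<0$, this value of $\Psi_n$ is at least $1-\delta_j-\nu_n$, because $I_{\{j\}}\ge0$. That can happen only finitely often. Hence all entries of $\eta_n=\mu_n+b_n(L+\gamma\mathbf 1)$ are eventually at least $1$. Corollary 3.1 gives
$$e_n(\delta+\nu_n\mathbf 1,\eta_n)\le\Psi_n(\delta+\nu_n\mathbf 1,\theta_n(L))+O(K^{-\gamma b_n}),$$
so $L+\gamma\mathbf 1$ is achievable.

(Converse Part) Let $L$ be achievable and let $\nu>0$ be small. For large $n$, the overflow probabilities are at most $\delta_j+\nu<1$, so the thresholds are at least $1$. Corollary 3.1 gives
$$\varepsilon_n\ge\Psi_n(\delta+\nu\mathbf 1,\theta_n(L+\gamma\mathbf 1))-O(K^{-\gamma b_n}).$$
Hence $L+\gamma\mathbf 1$ satisfies the condition in (4.1).

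Let $\gamma\downarrow0$ in both parts. In the optimistic case, the direct part uses a subsequence with $\Psi_{n_i}(\delta+\mathbf 1/i,\theta_{n_i}(L))\le\varepsilon+1/i$. The converse uses the subsequence of Definition 2.2. ∎

The slack $\nu$ is too coarse to detect third-order terms. The next statement has no slack in $\delta$.

**Theorem 4.2 (Refined general formula).** For every source and all $n,\delta,\eta$,
$$\Big|e_n(\delta,\eta)-\Psi_n\Big(\delta,\big(\eta(S)+\log\tfrac1{\kappa_{n,S}}\big)_S\Big)\Big|\le4K^{2k}\sum_S\kappa_{n,S}.$$

*Proof.* Take $\theta_S=\eta(S)+\log(1/\kappa_{n,S})$ in Corollary 3.1. ∎

The bound is informative when all $\kappa_{n,S}$ are small. When they are of order $n^{-1/2}$, the shift is $\frac12\log n+O(1)$.

### B. Another Expression for One Encoder

For $k=1$, the optimization over sets can be removed. Put $w_\theta(x):=\Pr\{I>\theta\mid X^n=x\}$ and
$$\Lambda_n(\delta,\theta):=\max_{0\le\lambda\le1}\big\{\mathbb E[\min(w_\theta(X^n),\lambda)]-\lambda\delta\big\}.$$

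**Theorem 4.3.** If $k=1$ and $\varepsilon+\delta<1$, then
$$\inf\mathcal L(\varepsilon,\delta)=\inf\Big\{L:\limsup_{n\to\infty}\Lambda_n(\delta,\mu_n+b_nL)\le\varepsilon\Big\},\tag{4.2}$$
and
$$\overline H_{\varepsilon+\delta}\le\inf\mathcal L(\varepsilon,\delta)\le\overline H_{\varepsilon/(1-\delta)}.$$
The left inequality is an equality if $I$ is a function of $X^n$ for all $n$. The right one is an equality if $I$ is independent of $X^n$ for all $n$. The optimistic versions hold with $\liminf$.

*Proof.* We first show that
$$\Lambda_n(\delta,\theta)\le\Psi_n(\delta,\theta)\le\Lambda_n(\delta,\theta)+K^{-\theta}.\tag{4.3}$$
Write $w=w_\theta$. The objective in (3.1) is $\mathbb E[w1_A]$, and $w1_A\ge\min(w,\lambda)-\lambda1_{A^c}$. This gives the left inequality.

For the right one, choose $\lambda\in[0,1]$ with $\Pr\{w>\lambda\}\le\delta\le\Pr\{w\ge\lambda\}$. Enumerate $\{w=\lambda\}$. Let $A^c$ consist of $\{w>\lambda\}$ and the longest initial segment of the enumeration that keeps $P_{X^n}(A^c)\le\delta$. Then
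$$\mathbb E[w1_A]=\mathbb E[\min(w,\lambda)]-\lambda P_{X^n}(A^c).$$
Either $P_{X^n}(A^c)=\delta$, or the first omitted element $x$ satisfies
$$\lambda\big(\delta-P_{X^n}(A^c)\big)\le\lambda P_{X^n}(x)=\sum_yP(y)P(x|y)1\{P(x|y)<K^{-\theta}\}\le K^{-\theta}.$$
This proves (4.3).

Since $\Lambda_n$ is $1$-Lipschitz in $\delta$, the condition in (4.1) implies the one in (4.2). Conversely, suppose $L$ satisfies the condition in (4.2). For negative $\theta$ we have $\Lambda_n=1-\delta>\varepsilon$, so eventually $\theta_n(L)\ge0$. Then
$$\Psi_n(\delta,\theta_n(L+\gamma))\le\Lambda_n(\delta,\theta_n(L))+K^{-\gamma b_n}$$
for every $\gamma>0$, and (4.2) follows. The same argument applies along subsequences.

Finally, with $p=\Pr\{I>\theta\}=\mathbb E[w]$,
$$(p-\delta)^+\le\Lambda_n(\delta,\theta)\le(1-\delta)p.$$
The lower bound takes $\lambda\in\{0,1\}$, and it is exact when $w$ is $\{0,1\}$-valued. The upper bound uses $\lambda\ge\mathbb E[\min(w,\lambda)]$, and it is exact when $w$ is constant. ∎

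**Remark 4.1.** Without side information, $I$ is a function of $X^n$, and Theorem 2.1 follows on every scale. Theorem 4.2 and (4.3) sharpen it to
$$\Big|e_n(\delta,\eta)-\big(\Pr\{I>\eta+\log(1/\kappa_n)\}-\delta\big)^+\Big|\le(4K^2+1)\kappa_n.$$
In this special case, tight one-shot bounds in terms of the smooth max entropy were already known [6].

## V. Stationary Memoryless Sources

### A. Gaussian Approximation

Let the source be i.i.d. with generic distribution $P$ of $(X,Y)=(X_1,\dots,X_k,Y)$. All alphabets are now finite, and each letter of each $\mathcal X_j$ has positive probability. Let $H_S$ and $V_S$ be the mean and variance of $\imath_S(X,Y)$, where
$$\imath_S(x,y):=-\log P(x_S|x_{S^c},y).$$
We assume:

- **(A1)** $V_S>0$ for every $S$.
- **(A2)** For every $j$, the bipartite graph with vertex classes $\mathcal X_j$ and $\prod_{i\ne j}\mathcal X_i$, whose edges are the $x$ with $P_X(x)>0$, is connected.

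Condition (A2) holds whenever $k=1$ or $P_X$ is strictly positive. For $k=2$, it says that $X_1$ and $X_2$ have no nonconstant common function. Condition (A1) forces $|\mathcal X_j|\ge2$.

Put $c_S=0$ if $X_S$ is uniform on its conditional support given each value of $(X_{S^c},Y)$. Otherwise put $c_S=\frac12$. This parallels the distinction between singular and nonsingular channels [20].

Let $G$ be a centered Gaussian vector indexed by the support of $P$, with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$. Define
$$G_j(a):=\sum_{(x,y):\,x_j=a}G(x,y),\qquad Z_S:=\sum_{x,y}\imath_S(x,y)G(x,y).$$
Thus $G_j$ describes the fluctuation of the type seen by encoder $j$, and $Z_S$ has variance $V_S$.

**Definition 5.1.** Let $\tilde X^m\sim P_X^m$, and let $\omega_1,\dots,\omega_k$ be uniform on $[0,1]$. Take $G,\tilde X^m,\omega_1,\dots,\omega_k$ independent. An *$m$-rule* is a random set $N\subseteq\{1,\dots,k\}$ such that the event $\{j\in N\}$ is determined by $(G_j,\tilde X_j^m,\omega_j)$. For an array $z$ with entries in $[-\infty,\infty]$, put
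$$\Gamma_m(\delta,z):=\inf_{\substack{m\text{-rules }N:\\ \Pr\{j\notin N\}\le\delta_j\ \forall j}}\Pr\{Z_S>z_S\text{ for some }S\subseteq N\}.$$
Let $\Gamma_\infty:=\inf_m\Gamma_m$, and let $\breve\Gamma$ be the lower convex envelope of $\Gamma_0$ in $\delta$.

Conditioning on $\tilde X^m$ writes an $m$-rule as a finite mixture of $0$-rules. Hence $\breve\Gamma\le\Gamma_\infty\le\Gamma_0$.

**Theorem 5.1.** Assume (A1) and (A2), and set
$$z_S=\frac{\eta(S)-nH_S+c_S\log n}{\sqrt n}.$$
There is a constant $C=C(P,K)$ such that, for all $n,\delta,\eta$ and $0\le m\le n/2$,
$$\Gamma_\infty(\delta,z)-\frac C{\sqrt n}\le e_n(\delta,\eta)\le\Gamma_m(\delta,z)+\frac{C(m+1)}{\sqrt n}.\tag{5.1}$$
In particular:

(a) $\sup_{\delta,\eta}|e_n(\delta,\eta)-\Gamma_\infty(\delta,z)|\to0$ as $n\to\infty$.

(b) $|\breve e_n(\delta,\eta)-\breve\Gamma(\delta,z)|\le C/\sqrt n$.

(c) If $X_1,\dots,X_k$ are independent, or at most one $\delta_j$ is positive, then $|e_n(\delta,\eta)-\Gamma_0(\delta,z)|\le C/\sqrt n$.

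### B. Proof of Theorem 5.1

Two lemmas come first. Constants below depend only on $P$ and $K$. The *counts* of a string are its letter multiplicities, and $\mathbf e_s$ is the unit vector at the letter $s$.

**Lemma 5.1.** Assume (A2), and let $f_j:\mathcal X_j^n\to[0,1]$ be arbitrary. For a count vector $t$ on $\prod_j\mathcal X_j$ with total $n$, let $F(t)$ be the average of $\prod_jf_j(x_j^n)$ over all $x^n$ with counts $t$. If $t$ and $t'$ have the same $k$ marginal count vectors, then
$$|F(t)-F(t')|\le\frac Cn\big(\|t-nP_X\|_1+\|t'-nP_X\|_1\big).$$
The vectors $t,t'$ need not be supported on the support of $P_X$.

*Proof.* Let $\Delta$ be the sum of the two norms, let $\Sigma$ be the support of $P_X$, and let $p_0=\min_\Sigma P_X$. We may assume $t\ne t'$, so that $k\ge2$ and $\Delta\ge2$. Since $0\le F\le1$, we may also assume that $n$ is large and $\Delta\le p_0n/2$.

*Step 1: Reduction to one transposition.* Choose two $k\times n$ arrays with column counts $t$ and $t'$ that agree outside $\|t-t'\|_1/2\le\Delta$ columns. Within those columns, corresponding rows are rearrangements of each other. So at most $k\Delta$ transpositions, each inside one row, turn one array into the other. Every intermediate count vector is at least $\min(t,t')$, and hence at least $p_0n/2$ on $\Sigma$.

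It therefore suffices to prove $|F(u)-F(u')|\le C/n$ for one such step, say in row $j$. Regard a column as a pair in $\mathcal X_j\times\prod_{i\ne j}\mathcal X_i$, and put $f=f_j$ and $g=\prod_{i\ne j}f_i$. For some $a,a',b,b'$,
$$u\ge\mathbf e_{ab}+\mathbf e_{a'b'},\qquad u'=u-\mathbf e_{ab}-\mathbf e_{a'b'}+\mathbf e_{a'b}+\mathbf e_{ab'}.$$

*Step 2: Blocks of fixed length.* By (A2), there is a simple path from $a$ to $b$. The alternating sum of its edges has the same two marginals as $\mathbf e_{ab}$. Add the corresponding sum for $(a',b')$. The result is an integer vector $v$ supported on $\Sigma$, with entries in $[-2,2]$. Put
$$\tau=2\cdot1_\Sigma,\qquad\sigma=\tau-v+\mathbf e_{ab}+\mathbf e_{a'b'},\qquad\sigma'=\tau-v+\mathbf e_{a'b}+\mathbf e_{ab'}.$$
These three vectors are nonnegative and have the same two marginals. With $h=\lfloor p_0n/4\rfloor-2$,
$$u^0:=u-\sigma-(h-1)\tau=u'-\sigma'-(h-1)\tau\ge0.$$

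A uniform string with counts $u$ can be generated as follows. Start with a fixed string with counts $u^0$, and append $h$ blocks. Choose one of the $h$ block positions uniformly. Independently fill it with a uniform string with counts $\sigma$, and each other block with a uniform string with counts $\tau$. Finally, apply an independent uniform permutation to all $n$ columns. Replacing $\sigma$ by $\sigma'$ generates a uniform string with counts $u'$.

*Step 3: One block is a strict contraction.* For $\lambda\in\{\tau,\sigma,\sigma'\}$, let $(\alpha,\beta)$ be a uniform pair of strings with joint counts $\lambda$. Then $\alpha$ and $\beta$ are uniform on sets $\Omega$ and $\Omega'$ that do not depend on $\lambda$. Define
$$B_\lambda\phi(\beta)=\mathbb E[\phi(\alpha)\mid\beta].$$
Each $B_\lambda:L^2(\Omega)\to L^2(\Omega')$ is a contraction that preserves constants and means.

We claim that $B_\tau$ has norm $\chi<1$ on mean-zero functions. Suppose $\|B_\tau\phi\|=\|\phi\|$. Then $\phi(\alpha)$ is a function of $\beta$.

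Let distinct letters $c,c'\in\mathcal X_j$ have a common neighbor $d$. Take any $\alpha\in\Omega$, one position holding $c$, and one holding $c'$. Some $\beta$ with joint counts $\tau$ has $d$ at both positions. Exchanging these two entries of $\alpha$ preserves the joint counts, so it leaves $\phi$ unchanged.

Invariance under such exchanges is a transitive relation on letters. Indeed, every letter occurs in $\alpha$, so an exchange of $c$ and $c''$ can be made by three exchanges through an occurrence of $c'$. By (A2), $\phi$ is invariant under all transpositions, and hence is constant. The space is finite-dimensional, so the claim follows. The number $\chi$ depends only on $\Sigma$ and $j$.

*Step 4: Tensorization.* Condition on the final permutation in Step 2. Then $f$ and $g$ become functions on $\Omega^h$ and $(\Omega')^h$, each of norm at most $1$. The difference of the two conditional expectations is $h^{-1}\langle g,\mathcal Bf\rangle$, where
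$$\mathcal B=\sum_{i=1}^hB_\tau^{\otimes(i-1)}\otimes(B_\sigma-B_{\sigma'})\otimes B_\tau^{\otimes(h-i)}.$$
Split each tensor factor into constants and mean-zero functions. This decomposes both spaces orthogonally, according to the set $J$ of mean-zero factors, and $\mathcal B$ respects the decomposition.

On the component $J$, the terms with $i\notin J$ vanish. Each remaining term has norm at most $2\chi^{|J|-1}$. Therefore
$$\|\mathcal B\|\le\sup_{s\ge1}2s\chi^{s-1}\le\frac2{1-\chi}.$$
Averaging over the permutation gives $|F(u)-F(u')|\le2/(h(1-\chi))\le C/n$. ∎

Let $T$ be the count vector of $(X^n,Y^n)$, and let $T_j$ be that of $X_j^n$. The next lemma uses the dithering device of Carter [21], arranged so that each encoder can apply it alone.

**Lemma 5.2.** Assume (A2). There are maps $g_j,t_j$, with $t_j$ taking values in the count vectors on $\mathcal X_j$ of total $n$, and a coupling of $T$, $G$ and random variables $D_1,\dots,D_k$, with the following properties. The variables $T,D_1,\dots,D_k$ are independent. With probability at least $1-C/\sqrt n$,
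$$\|T-nP-\sqrt n\,G\|_1\le C,\qquad G_j=g_j(T_j,D_j),\qquad T_j=t_j(G_j)\quad\text{for all }j.$$

*Proof.* Let $\mathbb L$ be the lattice of integer vectors on the support of $P$ with sum zero, and let $d$ be its rank. Map each vector to its $k$ marginals, omitting one letter from each marginal.

This map is onto $\mathbb Z^{\sum_j(|\mathcal X_j|-1)}$. To see this, let $a,a'\in\mathcal X_j$ have a common neighbor $b$. For suitable $y,y'$, the vector $\mathbf e_{(a,b,y)}-\mathbf e_{(a',b,y')}$ lies in $\mathbb L$. Its $j$th marginal is $\mathbf e_a-\mathbf e_{a'}$, and its other marginals vanish. By (A2), such vectors generate all zero-sum marginals.

A surjection onto a free abelian group splits. The map therefore extends to an isomorphism $M:\mathbb L\to\mathbb Z^d$ whose first $k$ blocks of coordinates are these marginals. Extend $M$ linearly, fix a support point $s_0$, and put
$$\xi=M(T-n\mathbf e_{s_0}),\qquad\xi^*=M(nP+\sqrt n\,G-n\mathbf e_{s_0}).$$
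The vector $\xi$ is a sum of $n$ bounded i.i.d. vectors whose values include $0$ and generate $\mathbb Z^d$. The Gaussian vector $\xi^*$ has the same mean and covariance. Let $\phi_n$ be its density. For such sums, the lattice local limit theorem [22, §22] gives
$$\sum_{v\in\mathbb Z^d}|\Pr\{\xi=v\}-\phi_n(v)|=O(n^{-1/2}).$$
If $[w]$ denotes the lattice point nearest to $w$, the mean value theorem also gives $\int|\phi_n([w])-\phi_n(w)|\,dw=O(n^{-1/2})$.

Let $D$ be uniform on $[-\frac12,\frac12)^d$ and independent of $T$. By these two estimates, $\xi+D$ and $\xi^*$ can be coupled to agree with probability $1-O(n^{-1/2})$. When they agree, $T-nP-\sqrt n\,G=-M^{-1}D$ is bounded.

The $j$th block of $\xi$ is in one-to-one correspondence with $T_j$, and the $j$th block of $\xi^*$ with $G_j$. Let $D_j$ be the $j$th block of $D$. Adding $D_j$ defines $g_j$, and rounding defines $t_j$. If rounding gives an invalid count vector, let $t_j$ take a fixed valid value. ∎

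*Proof of Theorem 5.1.* Put $\theta_S=\eta(S)+c_S\log n=nH_S+\sqrt n\,z_S$. We first show that, uniformly in $\delta$ and $\eta$,
$$e_n(\delta,\eta)=\Psi_n(\delta,\theta)+O(n^{-1/2}).\tag{5.2}$$

Suppose $c_S=\frac12$. Then $\imath_S$ is nondegenerate given some letter $w_0$ of $(X_{S^c},Y)$ with positive probability. Let $J$ count the occurrences of $w_0$ in $W_S^n$. The Berry–Esseen theorem, applied to those $J$ summands, gives $q_S(W_S^n)\le C/\sqrt{1+J}$. Since $J$ is binomial, $\mathbb E[1/(1+J)]\le1/(nP(w_0))$, and so $\kappa_{n,S}^2=O(1/n)$. By (3.3), the terms indexed by $S$ in Theorems 3.1 and 3.2 are $O(n^{-1/2})$.

Suppose $c_S=0$. Then $r_S=K^{I_S}$ and $\pi_S=K^{-I_S}1\{I_S>\theta_S\}$. By (A1) and the Berry–Esseen theorem, (3.2) applies to $I_S$ with $q=O(n^{-1/2})$. The two terms are again $O(n^{-1/2})$. This proves (5.2).

We will also use the following repair. If $\Pr\{j\notin N\}=\delta_j'>\delta_j$, let encoder $j$ rejoin $N$ with probability $1-\delta_j/\delta_j'$, using a private coin. This restores the constraint and changes $N$ with probability $\delta_j'-\delta_j$. In particular, for $0\le m\le\infty$,
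$$|\Gamma_m(\delta,z)-\Gamma_m(\delta',z')|\le\|\delta-\delta'\|_1+\sum_S\Big|Q\Big(\frac{z_S}{\sqrt{V_S}}\Big)-Q\Big(\frac{z_S'}{\sqrt{V_S}}\Big)\Big|.\tag{5.3}$$

(Direct Part) Take a feasible $m$-rule. Use the first $m$ letters of $X^n$ as $\tilde X^m$. Apply Lemma 5.2 to the remaining $n'=n-m$ letters, independently of the first $m$. Encoder $j$ runs the rule with $g_j(T_j,D_j)$ in place of $G_j$, using $D_j$ and $\omega_j$ as private randomness.

With probability $1-O(n^{-1/2})$, the resulting set equals that of the rule and
$$|I_S-nH_S-\sqrt{n'}Z_S|\le C(m+1)\quad\text{for all }S.$$
On this event, $\{I_S>\theta_S\}$ and $\{Z_S>z_S\}$ can differ only if $Z_S$ lies within $C(m+1)/\sqrt{n'}$ of the interval between $z_S$ and $z_S\sqrt{n/n'}$. That has probability $O((m+1)/\sqrt n)$, uniformly in $z_S$, because a normal density $\phi$ has both $\phi(s)$ and $|s|\phi(s)$ bounded. Repairing the overflow constraints costs $O(n^{-1/2})$.

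It remains to remove the private randomness. With the other encoders fixed, the objective is affine in the numbers $\Pr\{j\in N\mid X_j^n=x\}\in[0,1]$, which obey one linear constraint. An optimal extreme point has at most one fractional entry. Raising that entry to $1$ preserves the constraint and costs at most $\max_xP_{X_j^n}(x)$, which is exponentially small. Do this for each $j$ in turn. We obtain
$$\Psi_n(\delta,\theta)\le\Gamma_m(\delta,z)+O((m+1)/\sqrt n).$$

(Converse Part) Take sets $A_j$ that are feasible in (3.1), and let $N$ be the associated random set. Draw $\tilde X^n\sim P_X^n$ independently of the source.

For each $j$, use $\omega_j$ to choose $\hat X_j^n$ uniformly among the strings with counts $T_j$ that are nearest to $\tilde X_j^n$ in Hamming distance. If $\tilde T_j$ is the count vector of $\tilde X_j^n$, this changes $\frac12\|T_j-\tilde T_j\|_1$ letters. The joint count vector $\hat T$ of $\hat X^n$ therefore has marginals $T_1,\dots,T_k$ and satisfies
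$$\mathbb E\|\hat T-nP_X\|_1=O(\sqrt n).$$
The same estimate holds for the count vector $T_X$ of $X^n$.

Put $\hat N=\{j:\hat X_j^n\in A_j\}$. The construction commutes with permutations of the columns. Hence, given $T$, both $X^n$ and $\hat X^n$ have exchangeable columns.

For $J\subseteq\{1,\dots,k\}$, let $F_J$ be the function of Lemma 5.1 with $f_j=1_{A_j}$ for $j\in J$ and $f_j=1-1_{A_j}$ otherwise. Then
$$\Pr\{N=J\mid T\}=F_J(T_X),\qquad\Pr\{\hat N=J\mid T\}=\mathbb E[F_J(\hat T)\mid T].$$
By Lemma 5.1, the laws of $(T,N)$ and $(T,\hat N)$ are within $O(n^{-1/2})$ in total variation. Every $I_S$ is a function of $T$. Replacing $N$ by $\hat N$ therefore changes the objective and the constraints by $O(n^{-1/2})$.

The event $\{j\in\hat N\}$ is determined by $(T_j,\tilde X_j^n,\omega_j)$. Couple $T$ with $G$ by Lemma 5.2, independently of $(\tilde X^n,\omega_1,\dots,\omega_k)$, and substitute $t_j(G_j)$ for $T_j$. This gives an $n$-rule that equals $\hat N$ with probability $1-O(n^{-1/2})$. As in the direct part, $\{I_S>\theta_S\}$ and $\{Z_S>z_S\}$ differ with probability $O(n^{-1/2})$. After repairing the constraints and taking the infimum over the sets $A_j$,
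$$\Gamma_\infty(\delta,z)\le\Gamma_n(\delta,z)\le\Psi_n(\delta,\theta)+O(n^{-1/2}).$$
Together with (5.2), the two parts prove (5.1).

By (5.3) and Dini's theorem, $\Gamma_m\downarrow\Gamma_\infty$ uniformly on the compact domain of $(\delta,z)$. This gives (a).

Taking $m=0$ gives $\breve\Gamma-C/\sqrt n\le e_n\le\Gamma_0+C/\sqrt n$ for all $\delta$. Passing to convex envelopes gives (b).

In the first case of (c), the $\tilde X_j^m$ are independent. In the second, all encoders but one belong to $N$ almost surely. In both cases the auxiliary samples act only as private randomness, so $\Gamma_\infty=\Gamma_0$. ∎

Part (a) and (5.3) determine the whole second-order region.

**Corollary 5.1.** Assume (A1) and (A2), and let $(\mu_n,b_n)=(nR,\sqrt n)$ with all $R_j>0$. Put $z_S=+\infty$, $L(S)$ or $-\infty$ according as $R(S)$ is greater than, equal to or less than $H_S$. Then $L$ is $(\varepsilon,\delta)$-achievable if and only if $\Gamma_\infty(\delta,z)\le\varepsilon$.

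**Remark 5.1.** For $\delta=0$, $k=2$, constant $Y$ and all $c_S=\frac12$, part (c) agrees with the fixed-length third-order region of [11, Theorem 20].

## VI. Application to Particular Sources

### A. One Encoder with Side Information

Let $k=1$, and let $\eta_n^*(\varepsilon,\delta)$ be the least $\eta$ with $e_n(\delta,\eta)\le\varepsilon$. Suppose $V>0$, and define $\rho\in[0,1]$ by
$$\rho^2=\frac{\operatorname{Var}\big(\mathbb E[\imath(X,Y)\mid X]\big)}V.$$
This is the fraction of the varentropy that the encoder can observe. Let $(\xi_1,\xi_2)$ be jointly normal, with standard marginals and correlation $\rho$.

**Theorem 6.1.** For a finite memoryless pair with $V>0$, and for $\varepsilon>0$, $\delta\ge0$ with $\varepsilon+\delta<1$,
$$\eta_n^*(\varepsilon,\delta)=nH(X|Y)+\sqrt{nV}\,\zeta-c\log n+O(1),$$
where $c\in\{0,\frac12\}$ is as in Section V and $\zeta$ is the unique solution of
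$$\Pr\{\xi_1\le Q^{-1}(\delta),\ \xi_2>\zeta\}=\varepsilon.$$
For $\delta>0$, we have $\zeta\ge Q^{-1}(\varepsilon+\delta)$. Equality holds if and only if $\imath(X,Y)$ is almost surely a function of $X$.

*Proof.* The variable $\imath-\mathbb E[\imath|X]$ is uncorrelated with every function of $X$. Hence
$$Z=\sqrt V\big(\rho\,\xi_1+\sqrt{1-\rho^2}\,\xi'\big),$$
where $\xi_1$ is a standard normal linear function of $G_1$, and $\xi'$ is standard normal and independent of $G_1$. If $\rho=0$, any such $\xi_1$ will do.

Thus $\Pr\{Z>z\mid G_1\}$ is a nondecreasing function of $\xi_1$. An optimal $0$-rule therefore overflows exactly when $\xi_1>Q^{-1}(\delta)$, and
$$\Gamma_0(\delta,\sqrt V s)=\Pr\{\xi_1\le Q^{-1}(\delta),\ \xi_2>s\}.$$
This function of $s$ decreases continuously from $1-\delta$ to $0$. Its derivative is strictly negative wherever its value is positive. So $\zeta$ exists and is unique.

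Now take $\eta=nH(X|Y)+\sqrt{nV}\zeta-c\log n\pm B$. For a large constant $B$ and all large $n$, the value of $\Gamma_0$ differs from $\varepsilon$ by more than $C/\sqrt n$, in opposite directions for the two signs. Theorem 5.1(c) and monotonicity in $\eta$ give the expansion.

Finally,
$$Q(\zeta)=\varepsilon+\Pr\{\xi_1>Q^{-1}(\delta),\ \xi_2>\zeta\}\le\varepsilon+\delta.$$
For $\delta>0$, the inequality is strict if $\rho<1$ and is an equality if $\rho=1$. The condition $\rho=1$ means that $\imath=\mathbb E[\imath|X]$ almost surely. ∎

For example, a uniform bit observed through a binary symmetric channel with crossover probability in $(0,\frac12)$ has $\rho=0$. Then $\zeta=Q^{-1}(\varepsilon/(1-\delta))$.

### B. Two Encoders and a Binary Symmetric Pair

Let $X_1$ be a uniform bit, and let $X_2$ be its output through a binary symmetric channel with crossover probability $p\in(0,\frac12)$. There is no side information. Conditions (A1) and (A2) hold, and every $V_S$ equals $V=p(1-p)\log^2\frac{1-p}p$.

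**Theorem 6.2.** Let $R_1+R_2=H(X_1,X_2)$, $R_1>H(X_1|X_2)$ and $R_2>H(X_2|X_1)$. Put $\eta_n=nR+\sqrt nL$ and $Q_L=Q((L_1+L_2)/\sqrt V)$. Then
$$\breve e_n(\delta,\eta_n)\to(1-\delta_1-\delta_2)^+Q_L,\qquad e_n\big((\tfrac12,\tfrac12),\eta_n\big)\to\frac p2\,Q_L.$$

*Proof.* In the limit, only $S=\{1,2\}$ has finite $z_S$. The variable $\imath_{\{1,2\}}$ is a function of $X_1\oplus X_2$, which is independent of each $X_j$ separately. So $Z_{\{1,2\}}$ is uncorrelated with $(G_1,G_2)$, and hence independent of it. The objective of every rule is therefore $Q_L\Pr\{N=\{1,2\}\}$.

The union bound gives $\Pr\{N=\{1,2\}\}\ge(1-\delta_1-\delta_2)^+$. A mixture of constant rules attains this value. The first limit follows from Theorem 5.1(b).

For the second limit, let $a_j=\Pr\{j\in N\mid G_j,\tilde X_j^m\}$. Scaling $a_j$ down if necessary, we may assume $\mathbb E[a_j]=\frac12$. The Gaussian pair $(G_1,G_2)$ and each binary pair have maximal correlation $1-2p$. The maximal correlation of a collection of independent pairs is the largest individual one [18]. Since $\operatorname{Var}(a_j)\le\frac14$,
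$$\mathbb E[a_1a_2]\ge\tfrac14-\tfrac14(1-2p)=\tfrac p2.$$
Equality holds for the $1$-rule in which $1\in N$ exactly when the first auxiliary bit is $0$, and $2\in N$ exactly when the second is $1$. Apply Theorem 5.1(a). ∎

**Remark 6.1.** The auxiliary samples in $\Gamma_\infty$ cannot be omitted. Borell's theorem [23] states that, for positively correlated standard Gaussians and $[0,1]$-valued functions with given means, the expected product is maximized by indicators of parallel half-spaces. Applied to $a_1$ and $1-a_2$, it gives $\Gamma_0=Q_L\arccos(1-2p)/(2\pi)$ at $\delta=(\frac12,\frac12)$. Hence $\breve\Gamma<\Gamma_\infty<\Gamma_0$ in this example.

## VII. Concluding Remarks

The $\varepsilon+\delta$ rule of [5] is the case of our general formula in which the encoder observes the self-information exactly. In general, the value of an overflow depends on how well each encoder can predict a decoding failure, and on how well the encoders can coordinate.

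Two questions are left open. First, for deterministic codes with dependent sources and at least two positive overflow allowances, Theorem 5.1 determines the second order but not the third. The limit $\Gamma_\infty$ contains a non-interactive simulation problem (see [24] for recent work), and we do not claim a single-letter expression for it. Second, for $k\ge2$ the Gaussian approximation is proved only under (A2), which excludes sources with a common part. The general formulas of Section IV need neither (A1) nor (A2).
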